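\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{Stochastic separation with limited independence: Optimal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Errors of Artificial Intelligence (AI) systems can be corrected by linear discriminants because, in high dimension, every point of a large random sample is linearly separable from the others. Gorban, Golubkov, Grechuk, Mirkes and Tyukin showed that the data need not be independent for this. We find how far their relaxation of independence can go.

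Suppose that $N$ independent points from an arbitrary distribution in $\R^n$ are separable with probability at least $1/2$. We prove that about $N^{1-1/k}$ points remain separable when only every $k$ of them are independent. For each fixed $k$, we construct samples for which this is optimal up to a polynomial in $n$. For densities in the unit ball that exceed the uniform one by a factor of at most $Cr^{-n}$, we find the exact exponential growth rate of the admissible sample size for all $k$ and $r$. It has three regimes, and independence of order higher than $\lceil 1+r^{-2}\rceil$ does not improve it. If independence is replaced by the same density bound, conditional on any $m$ other points, then a sharp threshold appears at $r=1/(1+\sqrt m)$. Above it, exponentially large samples are separable. Below it, separability can fail for a sample whose size does not depend on $n$. The same threshold determines how many iterations are needed to build a corrector.
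\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Correctors of AI systems and dependent data}

When a deployed AI system makes a mistake, a cheap remedy is to attach a small classifier that recognises the faulty situation and overrides the decision. Stochastic separation theorems explain why one hyperplane is usually enough: in high dimension, each point of an exponentially large random sample lies outside the convex hull of the others.

The situations that a working system encounters are rarely independent. Gorban et al.\ \cite{G18} therefore proved separation theorems for dependent data, and called for further work in this direction. Their basic assumption is that a random point lies in the unit ball $\B\subset\R^n$ and has a density $\rho$ with
\begin{equation}\label{dens}
\rho\le \frac{C}{r^nV_n(\B)},
\end{equation}
where $V_n$ is the volume, and $C\ge1$ and $r\in(0,1]$ do not depend on $n$.

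\subsection{How much independence does a corrector need?}

Two results of \cite{G18} lie at opposite ends of a scale. The argument for Fisher's discriminant \cite[Theorem 1]{G18} examines two points at a time, but needs $r>1/2$. The general theorem \cite[Theorem 2]{G18}, for distributions with `SMeared Absolute Continuity' (SmAC), covers every $r>0$. However, it controls the distribution of each point given \emph{all} the others, and there are exponentially many of them.

What survives if we have information only about groups of $k$ points, for a fixed $k$? A point may lie in the convex hull of $n+1$ others without lying in the convex hull of fewer. Thus a failure of separability may involve $n+2$ points, and it is not evident that small groups reveal it.

\subsection{Contents and main results}

Random points are \emph{$k$-wise independent} if any $k$ or fewer of them are independent. After the preliminaries in Sec.~\ref{S:pre}, we prove the following.
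\begin{itemize}
\item For every distribution, separability of $N$ independent points implies separability of $k$-wise independent samples of size of order $(N/(n+k^2))^{1-1/k}$ (Theorem~\ref{T:comp}, Sec.~\ref{S:comp}).
\item The exponent $1-1/k$ cannot be increased (Theorem~\ref{T:sharp}, Sec.~\ref{S:plant}). The tool is a general method for placing an inseparable configuration inside an exactly $k$-wise independent sample.
\item Under \eqref{dens}, $k$-wise independence guarantees separability of $b^n$ points if $b<b_k(r)$ and does not guarantee it if $b>b_k(r)$ (Theorem~\ref{T:base}, Sec.~\ref{S:base}), where
\begin{equation}\label{bk}
b_k(r)=\begin{cases}
(1-r^2)^{-(k-1)/(2k)}, & r^2\le \frac1k,\\[3pt]
\left(r^2k^k/(k-1)^{k-1}\right)^{1/(2k)}, & \frac1k\le r^2\le\frac1{k-1},\\[3pt]
\sqrt{1+r^2}, & r^2\ge\frac1{k-1}.
\end{cases}
\end{equation}
\item If \eqref{dens} holds conditionally on any $m$ other points, then the critical value of $r$ is $1/(1+\sqrt m)$. This is also the critical value for correctors that may try $m$ hyperplanes (Theorems~\ref{T:local} and \ref{T:tests}, Sec.~\ref{S:local}). The constant $1/2$ of \cite{G18} is the first term of this sequence.
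\end{itemize}

\subsection{Historical context}

B\'ar\'any and F\"uredi \cite{BF88} found the threshold $2^{n/2}$, up to polynomial factors, for independent uniform points in a ball. Under the fully conditional form of \eqref{dens}, Theorem 2 and Proposition 2 of \cite{G18} give a base $b\le\min\{1.05,e^{r^2/9}\}$. Grechuk, Gorban and Tyukin \cite{GGT21} obtained many optimal estimates for Fisher's discriminant. Their Corollary 1 gives the base $\sqrt{2r}$ for $r>1/2$, by an argument that involves only pairs of points.

The closest work is the recent paper of Grechuk, Gorban, Mirkes and Tyukin \cite{GGMT26}. They characterise exponential separability of independent identically distributed (i.i.d.) samples by the expected Tukey depth, using a theorem of Hayakawa, Lyons and Oberhauser \cite{HLO23}. The proof of \cite[Proposition 1]{GGMT26} needs only pairwise independence, so the qualitative content of our Theorem~\ref{T:comp} for $k=2$ is implicit there. That route gives a square root of the inverse expected depth, however large $k$ is. We replace its single half-space by a sequence of half-spaces, each of which avoids the points found in the previous ones. We know of no earlier bounds that use $k$-wise independence for $k\ge3$ in this problem, and of no earlier matching examples.

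Several of our tools come from other areas. Duality between limited independence and low-degree polynomials is standard for Boolean functions \cite{BGP12}. The exponent $1-1/k$ also occurs for random formulas with $k$-wise independent clauses \cite{CGJ24}. We use the deletion argument behind the sampling lemma of \cite{GW01}, spread measures as in \cite{FKNP21}, and symmetrisation of $U$-statistics \cite{PG99}. In Sec.~\ref{S:local}, the order $m\asymp r^{-2}$ is familiar from the perceptron convergence theorem \cite{N62} and from oracle lower bounds in optimisation \cite{NY83}. Our contribution there is the exact threshold and the dependent samples that attain it.

\section{Limited independence: preliminaries}\label{S:pre}

We write $(\x,\y)$ for the inner product, $\sigma$ for the equidistribution in $\B$, $[q]=\{1,\dots,q\}$ and $h_+=\max\{h,0\}$. A sample $\x_1,\dots,\x_M$ is \emph{(linearly) separable} if no $\x_i$ lies in the convex hull of the points with other indices. A tuple is \emph{contained} in the sample if it consists of sample points with distinct indices. For a measure $\nu$ on $(\R^n)^q$ and $I\subset[q]$, the marginal on the coordinates in $I$ is $\nu_I$.

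We use three classical facts.
\begin{itemize}
\item \emph{Wendel's theorem} \cite{W62}. If $2d$ i.i.d.\ points in $\R^d$ have a density symmetric about $\bc$, then $\bc$ is interior to their convex hull with probability $1/2$.
\item \emph{Urysohn's inequality} \cite{S14}. For a non-empty compact convex $K\subset\R^n$, the number $(V_n(K)/V_n(\B))^{1/n}$ is at most the average of $\max_{\z\in K}(\theta,\z)$ over unit vectors $\theta$.
\item \emph{Markov's inequality for polynomials} \cite{BE95}. A real polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le2k^2\max_{[0,1]}|P|$.
\end{itemize}

\begin{definition}
Let $\mu$ be a probability measure on $\R^n$. A finite measure $\nu$ on $(\R^n)^q$ is \emph{$(k,L)$-spread} with respect to $\mu$ if $\nu_I\le L^{|I|}\mu^{\otimes I}$ whenever $1\le|I|\le k$.
\end{definition}

Consider an array of points $\z_{a,p}$ with rows $a\in[j]$ and columns $p\in[\ell]$. For $\mathbf p=(p_1,\dots,p_j)\in[\ell]^j$, put $\z_{\mathbf p}=(\z_{1,p_1},\dots,\z_{j,p_j})$. The following second moment estimate serves both the positive and the negative results.

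\begin{proposition}\label{P:second}
Let $\nu$ be a $(j,L)$-spread measure on $(\R^n)^j$ of total mass $\varepsilon>0$, concentrated on a Borel set $A$. If the entries of the array are i.i.d.\ with distribution $\mu$, then
\[
\Prob(\z_{\mathbf p}\in A\text{ for some }\mathbf p)\ge\frac{\varepsilon}{\varepsilon+(1+L/\ell)^j-1}.
\]
\end{proposition}
\begin{proof}
Let $f$ be a density of $\nu$ with respect to $\mu^{\otimes j}$ that vanishes outside $A$. Let $f_I$ be the density of $\nu_I$, and put $W=\ell^{-j}\sum_{\mathbf p}f(\z_{\mathbf p})$. Then $\E W=\varepsilon$. At most $\ell^{2j-|I|}$ pairs $\mathbf p,\mathbf p'$ agree exactly on $I$. For such a pair, $\E f(\z_{\mathbf p})f(\z_{\mathbf p'})$ equals $\varepsilon^2$ if $I$ is empty, and equals $\int f_I^2\,d\mu^{\otimes I}\le L^{|I|}\varepsilon$ otherwise. Hence $\E W^2\le\varepsilon^2+\varepsilon((1+L/\ell)^j-1)$. It remains to use $\Prob(W>0)\ge(\E W)^2/\E W^2$.
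\end{proof}

\section{General comparison theorem}\label{S:comp}

The positive result needs only upper bounds on the distributions of small groups.

\begin{definition}
A sample $\x_1,\dots,\x_M$ is \emph{$(k,L)$-dominated} by $\mu$ if, for every $j\le k$ and every Borel $A\subset(\R^n)^j$, the expected number of ordered $j$-tuples of the sample that belong to $A$ is at most $L^j\mu^{\otimes j}(A)$.
\end{definition}

Necessarily $L\ge M$. A $k$-wise independent sample with marginals $\mu_1,\dots,\mu_M$ is $(k,M)$-dominated by $\mu=\frac1M\sum\mu_i$, as one sees by expanding $(\sum\mu_i)^{\otimes j}$.

\begin{theorem}\label{T:comp}
Let $\mu$ be any probability measure on $\R^n$ such that $N$ i.i.d.\ points from $\mu$ are separable with probability at least $1/2$. Let $2\le k\le M$, and let $\x_1,\dots,\x_M$ be $(k,L)$-dominated by $\mu$. Then this sample fails to be separable with probability at most
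\begin{equation}\label{comp}
\frac{16k^2L}{N}+L\left(\frac{8(n+1)L}{N}\right)^{k-1}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $N>16k^2L$. Put $d=8(n+1)/N$ and enumerate the open half-spaces with rational coefficients. Call a tuple $(\x,\y_1,\dots,\y_j)$, $j\ge0$, \emph{shallow} if one of these half-spaces contains $\x$, contains no $\y_i$, and has $\mu$-measure less than $d$. Denote the first such half-space by $H(\x,\y_1,\dots,\y_j)$. Call all other tuples \emph{deep}. A deep tuple stays deep when points are appended to it.

\emph{Step 1: a deep tuple destroys separability of an independent sample.} Fix a deep tuple. Let $\z_1,\z_2,\dots$ be i.i.d.\ from $\mu$, and let $K_s$ be the convex hull of $\y_1,\dots,\y_j,\z_1,\dots,\z_s$. We claim that
\begin{equation}\label{cover}
\Prob(\x\notin K_s)\le1/4\qquad\text{for }s\ge N/2.
\end{equation}
Suppose that $\x\notin K_s$. Let $\bc$ be the point of $K_s$ nearest to $\x$, and put $\w=\x-\bc$ and $G=\{\z:(\w,\z-\bc)>0\}$. Take rational half-spaces whose coefficients converge to those of $\{\z:(\w,\z-\bc)>\|\w\|^2/2\}$. Eventually they contain $\x$ and no $\y_i$, so their measures are at least $d$. A point outside $G$ lies in only finitely many of them. By Fatou's lemma, $\mu(G)\ge d$.

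If $\z_{s+1}\in G$, then $K_{s+1}$ is strictly closer to $\x$ than $K_s$ is. So the distance decreases with probability at least $d\,\Prob(\x\notin K_s)$. On the other hand, the nearest point of $K_{s+1}$ is a convex combination of at most $n+1$ of the generating points. Hence at most $n+1$ of $\z_1,\dots,\z_{s+1}$ have the property that their deletion increases the distance. By symmetry, $d\,\Prob(\x\notin K_s)\le(n+1)/(s+1)$, which gives \eqref{cover}.

\emph{Step 2: the dependent sample rarely contains a deep tuple.} Let $\varepsilon$ be the probability that $\x_1,\dots,\x_M$ contains a deep tuple of length $k-1$. Suppose that $\varepsilon>0$. On this event select the first such tuple. Its distribution is a measure of mass $\varepsilon$, which is $(k-1,L)$-spread by the domination hypothesis.

Now take $N$ i.i.d.\ points from $\mu$. Arrange some of them in $k-1$ rows of length $\ell=\lfloor N/(2k)\rfloor\ge N/(4k)$. At least $N/2$ points remain. By Proposition~\ref{P:second}, the array contains a deep tuple with probability at least $\varepsilon/(\varepsilon+\Delta)$, where
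\[
\Delta=(1+L/\ell)^{k-1}-1\le2kL/\ell\le8k^2L/N.
\]
We used $kL/\ell\le1$ here. Applying \eqref{cover} to the remaining points, we see that the $N$ points are inseparable with probability at least $\frac34\varepsilon/(\varepsilon+\Delta)$. This is at most $1/2$ by assumption. Therefore $\varepsilon\le2\Delta\le16k^2L/N$.

\emph{Step 3: without deep tuples, inseparability produces a rare chain.} Suppose that the sample contains no deep tuple of length $k-1$, and hence no shorter one. Suppose also that $\x_{i_0}$ lies in the convex hull of the other points. Then each half-space containing $\x_{i_0}$ contains a point with another index. We can thus choose successively $i_1,\dots,i_{k-1}\ne i_0$ with
\[
\x_{i_j}\in H(\x_{i_0},\dots,\x_{i_{j-1}}),\qquad j=1,\dots,k-1.
\]
The indices are distinct, because the $j$th half-space avoids $\x_{i_1},\dots,\x_{i_{j-1}}$. By Fubini's theorem, the set of all $k$-tuples satisfying these conditions has $\mu^{\otimes k}$-measure at most $d^{k-1}$. The sample contains such a tuple with probability at most $L^kd^{k-1}$, the second term in \eqref{comp}.
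\end{proof}

\begin{corollary}\label{C:kwise}
Let $\x_1,\dots,\x_M$ be $k$-wise independent, $2\le k\le M$. Let $\mu$ be the average of their distributions, and let $N$ be as in Theorem~\ref{T:comp}. For $\delta\in(0,1)$, the sample is separable with probability at least $1-\delta$ provided that
\[
M\le\delta\left(\frac{N}{32(n+k^2)}\right)^{1-1/k}.
\]
\end{corollary}
\begin{proof}
Denote the fraction in brackets by $Q$. The hypothesis forces $Q\ge1$. With $L=M$, the two terms of \eqref{comp} are at most $M/(2Q)\le\delta/2$ and $M^k/(4Q)^{k-1}\le\delta/4$.
\end{proof}

We note three consequences.
\begin{itemize}
\item The SmAC inequality for a single point is preserved under averaging of distributions. Hence \cite[Theorem 2]{G18} extends to $k$-wise independent points that satisfy it individually. Its bound $ab^n$ becomes $b^{(1-1/k)n}$, up to a factor polynomial in $n$.
\item If any $j\le k$ points have joint distribution at most $D^j\mu^{\otimes j}$, then Theorem~\ref{T:comp} applies with $L=DM$. This is a counterpart, for linear separability and dependent data, of the domination theorem \cite[Theorem 6]{G18}.
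\item For $k=\lceil\ln N\rceil$, the loss compared with $N$ is a factor $O((n+\ln^2N)/\delta)$.
\end{itemize}

\section{Inseparable samples with exact $k$-wise independence}\label{S:plant}

If an inseparable configuration is inserted at random positions of an i.i.d.\ sample, then the distributions of small groups change. We show that, for a spread configuration, this change can be cancelled exactly.

\begin{proposition}\label{P:plant}
Let $\ell$ be a positive integer, and let $\pi$ be a probability measure on $(\R^n)^q$ that is $(k,\ell)$-spread with respect to $\mu$. Assume that a tuple drawn from $\pi$ is inseparable with probability at least $1/3$. If $\delta\in(0,1)$ and
\[
M\ge3q\ell\,(9k^2q)^k\lceil\ln(1/\delta)\rceil,
\]
then there are $M$ $k$-wise independent points, each with distribution $\mu$, that are separable with probability at most $\delta$.
\end{proposition}
\begin{proof}
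Let $\Prob$ be the distribution of a $q\times\ell$ array with i.i.d.\ entries from $\mu$. Define $\Prob'$ by choosing one position in each row, independently and uniformly, and replacing these $q$ entries by an independent tuple from $\pi$. Write $\E$ and $\E'$ for the two expectations. Let $\mathcal F$ be the linear span of the bounded Borel functions of at most $k$ entries. The main step is the estimate
\begin{equation}\label{dual}
|\E'F|\le K\,\E|F|\quad\text{for all }F\in\mathcal F,\qquad K=(9k^2q)^k.
\end{equation}

Averaging $F$ over permutations within the rows preserves $\E'F$ and does not increase $\E|F|$. So assume that $F$ is invariant under them. Let $\E_e$ denote integration of the entry $e$ against $\mu$. The Hoeffding decomposition is
\[
F=\sum_{|S|\le k}F_S,\qquad F_S=\prod_{e\in S}(\mathrm{Id}-\E_e)\prod_{e\notin S}\E_e\,F.
\]
The function $F_S$ depends only on the entries in $S$ and has mean zero in each of them. If $S$ has exactly one position in each row of a set $I$ and no others, then by invariance $F_S=f_I(\z_{\mathbf p})$ for the corresponding $\mathbf p\in[\ell]^I$, with $f_I$ independent of $\mathbf p$. Under $\Prob'$, given the chosen positions, $F_S$ has mean zero unless all of $S$ was chosen. Therefore
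\begin{equation}\label{hoef}
\E'F=\E F+\sum_{1\le|I|\le k}\int f_I\,d\pi_I.
\end{equation}
Fix $I$, say $I=[j]$, and put $U=\sum_{\mathbf p}f_I(\z_{\mathbf p})$. We prove that
\begin{equation}\label{three}
\int|f_I|\,d\pi_I\le2^j\,\E\max_{\mathbf p}|f_I(\z_{\mathbf p})|\le4^j\,\E|U|\le(8k^2)^j\,\E|F|.
\end{equation}

For the first inequality, apply Proposition~\ref{P:second}, with $L=\ell$, to the restriction of $\pi_I$ to $\{|f_I|>u\}$. It gives $\Prob(\max_{\mathbf p}|f_I(\z_{\mathbf p})|>u)\ge2^{-j}\pi_I(|f_I|>u)$. Integrate over $u>0$.

For the second, let $X_1,\dots,X_\ell$ be independent centred vectors in a finite-dimensional normed space, and let $\epsilon_p$ be independent random signs. Jensen's inequality in the signs, followed by symmetrisation, gives
\[
\E\max_p\|X_p\|\le\E\Big\|\sum_p\epsilon_pX_p\Big\|\le2\,\E\Big\|\sum_pX_p\Big\|.
\]
Use this for row $a$, conditionally on the other rows, with the maximum norm over $p_1,\dots,p_{a-1}$:
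\[
\E\max_{p_1,\dots,p_a}\Big|\sum_{p_{a+1},\dots,p_j}f_I(\z_{\mathbf p})\Big|
\le2\,\E\max_{p_1,\dots,p_{a-1}}\Big|\sum_{p_a,\dots,p_j}f_I(\z_{\mathbf p})\Big|.
\]
Combining these bounds for $a=j,\dots,1$ proves the second inequality.

For the third, let $R_a(t)$ be the product of the operators $t\,\mathrm{Id}+(1-t)\E_e$ over the positions $e$ in row $a$. For $t\in[0,1]$ it is a contraction in $L^1(\Prob)$. It multiplies $F_S$ by $t^s$, where $s$ is the number of positions of $S$ in row $a$. Thus $R_a(t)F$ is a polynomial in $t$ of degree at most $k$. Markov's inequality, applied after any linear functional of norm one, shows that $R_a'(0)$ has norm at most $2k^2$ on $\mathcal F\subset L^1(\Prob)$. This operator retains exactly the terms with $s=1$. Hence $U=\prod_{a\in I}R_a'(0)\prod_{a\notin I}R_a(0)F$, and \eqref{three} is proved.

Since $\sum_{j=0}^k\binom qj(8k^2)^j\le K$, formulas \eqref{hoef} and \eqref{three} imply \eqref{dual}.

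By the Hahn--Banach theorem, there is a function $G$ with $|G|\le K$ such that $\E'F=\E(GF)$ for all $F\in\mathcal F$. The measure
\[
\Prob''=(1-G/K)\,\Prob+\Prob'/K
\]
is non-negative and gives every $F\in\mathcal F$, including $F=1$, the same integral as $\Prob$. So it is the distribution of a $k$-wise independent array with marginals $\mu$. This array is inseparable with probability at least $1/(3K)$. Take $3K\lceil\ln(1/\delta)\rceil$ independent copies of it, and add independent points from $\mu$ to reach the size $M$.
\end{proof}

\begin{theorem}\label{T:sharp}
Let $k,n\ge2$, and let $N\le n!$ be a positive integer. There is a distribution $\mu$ in $\B$ with the following properties.
\begin{itemize}
\item[(a)] $N$ i.i.d.\ points from $\mu$ are separable with probability at least $1-1/(n+1)$.
\item[(b)] For every $\delta\in(0,1)$ and $M\ge(18k^2n)^{k+1}N^{1-1/k}\lceil\ln(1/\delta)\rceil$, some $k$-wise independent sample of size $M$ from $\mu$ is separable with probability at most $\delta$.
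\end{itemize}
\end{theorem}
\begin{proof}
Cut $N$ disjoint congruent closed caps from $\B$. Let $D_1,\dots,D_N$ be their bases, which are $(n-1)$-dimensional discs. By Wendel's theorem, there is a disc $D_a'\subset D_a$, concentric with $D_a$, that is covered by the convex hull of $2n-2$ independent uniform points of $D_a$ with probability at least $1/3$. Let $\mu$ be the average of the equidistributions in the $2N$ discs $D_a,D_a'$.

All the other discs lie strictly on one side of the hyperplane of $D_a$. So a convex combination of sample points can belong to $D_a$ only if it uses points of $D_a$ alone. Any $n$ or fewer independent points in $D_a$ are almost surely affinely independent. Among $N$ i.i.d.\ points, some $n+1$ fall in the same $D_a$ with probability at most $\binom N{n+1}N^{-n}\le N/(n+1)!$. This proves (a).

Define $\pi$ by choosing $a$ uniformly, and then drawing one uniform point from $D_a'$ and $2n-2$ uniform points from $D_a$, independently. This tuple is inseparable with probability at least $1/3$. Any $j\le k$ of its points have joint distribution at most
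\[
N^{-1}(2N)^j\mu^{\otimes j}\le(2N^{1-1/k})^j\mu^{\otimes j}.
\]
Apply Proposition~\ref{P:plant} with $q=2n-1$ and $\ell=\lceil2N^{1-1/k}\rceil\le3N^{1-1/k}$.
\end{proof}

\section{Optimal separation theorem for bounded densities}\label{S:base}

For the class \eqref{dens}, we can determine the exponential rate exactly.

\begin{theorem}\label{T:base}
Fix $k\ge2$, $r\in(0,1]$, $C\ge1$ and $b>1$, and let $b_k(r)$ be given by \eqref{bk}.
\begin{itemize}
\item[(a)] Let $b<b_k(r)$. There is $c>0$ such that, for all large $n$, any $M\le b^n$ $k$-wise independent points, each satisfying \eqref{dens}, are separable with probability at least $1-e^{-cn}$.
\item[(b)] Let $b>b_k(r)$. There are samples of $\lfloor b^n\rfloor$ identically distributed $k$-wise independent points, satisfying \eqref{dens} with $C=1$, whose probability of being separable tends to $0$. If $k\ge1+r^{-2}$, the points can be taken fully independent.
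\end{itemize}
\end{theorem}

Table~\ref{tab} gives some values. For every $r$, the base for pairwise independence already exceeds the one that \cite[Theorem 2]{G18} provides for full independence. Also, $b_2(r)=\sqrt{2r}$ for $r\ge1/\sqrt2$. In this range no choice of hyperplanes improves, for pairwise independent data, on the base guaranteed by Fisher's discriminant.

\begin{table}[ht]
\centering
\caption{The optimal base $b_k(r)$, and the upper limit $\min\{1.05,e^{r^2/9}\}$ of the base obtained in \cite{G18}.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$r$&\cite{G18}&$k=2$&$k=3$&$k=4$&$k\ge1+r^{-2}$\\\hline
0.3&1.010&1.024&1.032&1.036&1.044\\\hline
0.5&1.028&1.075&1.101&1.114&1.118\\\hline
0.8&1.050&1.265&1.281&1.281&1.281\\\hline
\end{tabular}
\end{table}

Both parts of the proof use the quantities
\[
p=\min\{k-1,r^{-2}\}\ge1,\qquad t=\min\{r,(p+1)^{-1/2}\},\qquad
\Phi=\max_{0\le u\le1}\min\{1,u/r\}(1-u^2)^{p/2}.
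\]
The function $u(1-u^2)^{p/2}$ increases up to $u=(p+1)^{-1/2}$ and then decreases, so the maximum is attained at $u=t$. Substitution in each of the three cases of \eqref{bk} gives
\begin{equation}\label{var}
b_k(r)^{p+1}=\frac1\Phi=\frac rt\,(1-t^2)^{-p/2}.
\end{equation}

\subsection{Separability below the threshold}

\begin{proof}[Proof of Theorem~\ref{T:base}(a)]
Let $n>\max\{k,3\}$. Adding independent uniform points if necessary, assume that $M\ge k$. For $h<1$, put $\varphi(h)=(1-h_+^2)^{-(n-3)/2}$. The function $\ln\varphi$ is convex, non-decreasing and non-negative, and it vanishes at $0$.

\emph{Step 1: good directions.} A coordinate of a uniform unit vector $\theta$ has density $c_n(1-h^2)^{(n-3)/2}$ with $c_n\le\sqrt n$. Hence the average of $\varphi((\theta,\y))$ over $\theta$ is at most $1/2+\sqrt n\le n$ whenever $\|\y\|<1$. It follows that the set
\[
\Theta=\Big\{\theta:\ \sum_{i=1}^M\E\,\varphi((\theta,\x_i))\le n^2M\Big\}
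\]
occupies a fraction at least $1-1/n$ of the sphere. Put $g(\bv)=\sup_{\theta\in\Theta}(\theta,\bv)$. Using a countable dense subset of $\Theta$, choose a Borel map $\bv\mapsto\theta(\bv)\in\Theta$ with $(\theta(\bv),\bv)\ge g(\bv)-1/n$. For $\bv\in\B$, put $\tau(\bv)=(g(\bv)-2/n)_+<1$.

For $u\ge0$, the convex set $\{\bv\in\B:g(\bv)\le u\}$ has support function at most $u$ on $\Theta$ and at most $1$ elsewhere. By Urysohn's inequality, its volume is at most $(u+1/n)^nV_n(\B)$. Split $\B$ into the sets where $i/n\le\tau<(i+1)/n$. Any random vector $\bv$ in $\R^n$ whose density obeys the bound in \eqref{dens} then satisfies
\begin{equation}\label{En}
\E\left[\mathbf 1_{\bv\in\B}\,\varphi(\tau(\bv))^{-p}\right]\le
E_n:=C\sum_{i=0}^{n-1}\min\Big\{1,\frac{i+4}{nr}\Big\}^n\Big(1-\frac{i^2}{n^2}\Big)^{p(n-3)/2}.
\end{equation}
The functions $\min\{1,(u+4/n)/r\}(1-u^2)^{p(n-3)/(2n)}$ converge uniformly on $[0,1]$ to the one defining $\Phi$. Hence $\limsup E_n^{1/n}\le\Phi$.

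\emph{Step 2: removing large weights.} Suppose that $\x_1=\sum_{i\ge2}\lambda_i\x_i$ is a convex combination. Let $J=\{i:\lambda_i>1/p\}$ and $j=|J|$, so that $s=p-j>0$. Let $J'=\{2,\dots,M\}\setminus J$, and note that $|J'|\ge k-1-j\ge\lceil s\rceil$. For $i\in J$, round $\lambda_i$ down to a multiple $a_i$ of $1/(kn)$. The vector
\begin{equation}\label{v}
\bv=\x_1-\sum_{i\in J}a_i\x_i
\end{equation}
lies in $\B$, within distance $1/n$ of $\sum_{J'}\lambda_i\x_i$. With $h_i=(\theta(\bv),\x_i)$, we get $\sum_{J'}\lambda_ih_i\ge g(\bv)-2/n$. By the properties of $\ln\varphi$,
\[
\varphi(\tau(\bv))^p\le\prod_{i\in J'}\varphi(h_i)^{p\lambda_i}.
\]
The exponents $p\lambda_i$ lie in $[0,1]$ and their sum is at most $s$. Since $\varphi\ge1$, the product can only increase if we give exponent $1$ to the $\lfloor s\rfloor$ largest values $\varphi(h_i)$, exponent $\omega=s-\lfloor s\rfloor$ to the next one, and $0$ to the rest. Consequently,
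\begin{equation}\label{event}
\bv\in\B\quad\text{and}\quad\varphi(\tau(\bv))^p\le S_{\lfloor s\rfloor}^{\,1-\omega}S_{\lceil s\rceil}^{\,\omega},
\qquad\text{where } S_e=\sum_{I\subset J',\,|I|=e}\ \prod_{i\in I}\varphi(h_i).
\end{equation}

\emph{Step 3: only $k$ points are involved at a time.} Now fix $J$ with $j<p$ and the numbers $a_i$, and define $\bv$ by \eqref{v}. Condition on $\x_1$ and on $\x_i$, $i\in J$. This fixes $\theta(\bv)\in\Theta$. Since $1+j+\lceil s\rceil=1+\lceil p\rceil\le k$, $k$-wise independence shows that $S_e$ has conditional expectation at most $(n^2M)^e$ for $e\le\lceil s\rceil$. By H\"older's inequality, $S_{\lfloor s\rfloor}^{1-\omega}S_{\lceil s\rceil}^{\omega}$ has conditional expectation at most $(n^2M)^s$.

The density of $\bv$ obeys the bound in \eqref{dens}, because $\x_1$ is independent of $(\x_i)_{i\in J}$. So, by \eqref{En}, the event \eqref{event} has probability at most $(n^2M)^sE_n$. There are at most $k$ values of $j$. For each, there are at most $M^j(kn+1)^j\le(n^2M)^j$ choices of $J$ and $(a_i)$. The same argument applies to every point in place of $\x_1$. The sample is therefore inseparable with probability at most
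\[
k\,n^{2p}M^{p+1}E_n.
\]
By \eqref{var}, this is exponentially small when $M\le b^n$ and $b<b_k(r)$.
\end{proof}

\subsection{Inseparability above the threshold}

\begin{proof}[Proof of Theorem~\ref{T:base}(b)]
Let $\mu$ be the average of the equidistributions in $\B$ and in $r\B$. It satisfies \eqref{dens} with $C=1$. Draw $\x$ uniformly from $t\B$ and write $\x=s\theta$, where $\|\theta\|=1$ and $s\le t\le1/\sqrt2$. Let $D_{\x}\subset\B$ be the convex hull of the disc $\{\y\in\B:(\theta,\y)=s\}$ and the two points $\x\pm\theta(1-s)/n$. This double cone is symmetric about $\x$. Given $\x$, draw $\y_1,\dots,\y_{2n}$ independently and uniformly from $D_{\x}$. Let $\pi$ be the distribution of $(\x,\y_1,\dots,\y_{2n})$. By Wendel's theorem, this tuple is inseparable with probability at least $1/2$.

We check that $\pi$ is spread. As $V_n(\B)\le2V_{n-1}(\mathbb B_{n-1})$ and $1-s>1/4$,
\[
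V_n(D_{\x})=\frac{2(1-s)}{n^2}(1-s^2)^{\frac{n-1}2}V_{n-1}(\mathbb B_{n-1})\ge\frac{(1-s^2)^{\frac{n-1}2}}{4n^2}V_n(\B).
\]
So the conditional density of each $\y_i$ with respect to $\sigma$ is at most $4n^2(1-s^2)^{-(n-1)/2}\le4n^2(1-t^2)^{-n/2}$.

The unconditional density is much smaller. If $\y\in D_{\x}$, then $(\theta,\y)\ge h:=s-(1-s)/n$. For fixed $s$ and $\y\in\B$, the standard bound on the area of a spherical cap shows that this has probability at most $(1-h_+^2)^{(n-1)/2}$. Moreover,
\[
1-h_+^2\le1-s^2+2s(1-s)/n\le(1-s^2)(1+1/n).
\]
The probability is thus at most $2(1-s^2)^{(n-1)/2}$, and the density of $\y_i$ with respect to $\sigma$ is at most $8n^2$.

The distribution of $\x$ is at most $2(r/t)^n\mu$, and $\sigma\le2\mu$. For a group that contains $\x$, use the conditional bound for each $\y_i$. For a group without $\x$, use the conditional bound for all but one point and the unconditional bound for the last one. In both cases
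\begin{equation}\label{spread}
\pi_I\le(16n^2)^j\left(\frac rt\,(1-t^2)^{-(j-1)/2}\right)^n\mu^{\otimes I},\qquad j=|I|.
\end{equation}

Since $t^2\ge r^2/(1+r^2)$, we have $r/t\le(1-t^2)^{-1/2}$. By \eqref{var}, $b_k(r)$ is the geometric mean of these two numbers with weights $1/(p+1)$ and $p/(p+1)$. So the expression in large brackets in \eqref{spread} is at most $b_k(r)^j$ for $j\le p+1$. This covers all $j\le k$ if $p=k-1$. If $p=r^{-2}$, then the two numbers are equal, and the bound holds for every $j$. In either case $\pi$ is $(k,\ell)$-spread with $\ell=\lceil16n^2b_k(r)^n\rceil$. Apply Proposition~\ref{P:plant} with $q=2n+1$ and $\delta=1/n$.

Finally, if $k\ge1+r^{-2}$, then $p=r^{-2}$ and $\pi$ is $(q,\ell)$-spread. Restrict $\pi$ to the inseparable tuples, and apply Proposition~\ref{P:second} to $q$ rows of $\lfloor b^n/q\rfloor$ i.i.d.\ points. The resulting probability tends to $1$.
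\end{proof}

\section{Bounded conditional densities and iterative correctors}\label{S:local}

The hypotheses in \cite{G18} bound conditional distributions and do not require independence. When they are imposed only on small groups, the answer changes qualitatively. For an integer $m\ge1$, put
\[
r_m=\frac1{1+\sqrt m},\qquad\text{so that}\quad 1-r_m=\sqrt m\,r_m.
\]

\begin{definition}
A sample in $\B$ is \emph{$m$-locally bounded}, with parameters $C$ and $r$, if the conditional distribution of each point, given any $m$ or fewer other points, almost surely satisfies \eqref{dens}.
\end{definition}

We need two auxiliary statements. The first extends the excluded ball of \cite{G18}, which is the case $m=1$. It concerns the perceptron started from a suitable multiple of Fisher's discriminant:
\begin{equation}\label{perc}
\w_1=(1+\sqrt m)\,\x,\qquad\w_{j+1}=\w_j+\x-\y_j.
\end{equation}

\begin{proposition}\label{P:ball}
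If $\y_1,\dots,\y_m\in\B$ and $(\w_j,\y_j)\ge(\w_j,\x)$ for all $j\le m$, then
$\big\|\x-\frac{1-r_m}{m}\sum_j\y_j\big\|\le r_m$.
\end{proposition}
\begin{proof}
Put $\bu_j=\y_j-\x$. The vector under the norm equals $r_m(\x-m^{-1/2}\sum\bu_j)$. Since $\|\y_j\|\le1$, we have $\|\bu_j\|^2\le1-\|\x\|^2-2(\x,\bu_j)$. Expanding the square and using this bound gives
\[
\Big\|\x-\frac1{\sqrt m}\sum_j\bu_j\Big\|^2\le1-\frac2m\sum_j\Big((1+\sqrt m)\x-\sum_{i<j}\bu_i,\ \bu_j\Big)=1-\frac2m\sum_j(\w_j,\bu_j)\le1.\qedhere
\]
\end{proof}

For the second statement, let $(\zeta_a)$ be a fixed finite family of centred jointly Gaussian real variables with covariances $\Sigma_{ab}$. Form vectors $\bxi_a\in\R^n$ by taking $n$ independent copies of the family $(\zeta_a/\sqrt n)$ as their coordinates. For an index set $A$ and $\eta>0$, let $G_A$ be the set of tuples $(\x_a)_{a\in A}$ with $|(\x_a,\x_b)-\Sigma_{ab}|\le\eta$ for all $a,b\in A$. By the law of large numbers, $(\bxi_a)_{a\in A}\in G_A$ with probability tending to $1$.

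\begin{proposition}\label{P:gauss}
Suppose that the variables indexed by $S\cup\{i\}$ have a non-singular covariance matrix, and that $v=\mathrm{Var}(\zeta_i\mid\zeta_a,\,a\in S)>r^2$. For all sufficiently small $\eta$, there is $r'>r$, independent of $n$, such that the conditional density of $\bxi_i$ given $(\bxi_a)_{a\in S}$ is at most $1/(r'^nV_n(\B))$ on $G_{S\cup\{i\}}$.
\end{proposition}
\begin{proof}
The density is $(n/(2\pi v))^{n/2}\exp(-n\|\bu\|^2/(2v))$, where $\bu=\x_i-\sum_{a\in S}c_a\x_a$ and $c_a$ are the regression coefficients. On $G_{S\cup\{i\}}$ we have $\|\bu\|^2\ge v-K\eta$ with $K=(1+\sum|c_a|)^2$. Since $V_n(\B)\le(2\pi e/n)^{n/2}$, we can take $r'^2=ve^{-K\eta/v}$.
\end{proof}

\begin{theorem}\label{T:local}
\begin{itemize}
\item[(a)] An $m$-locally bounded sample of size $M$ is separable with probability at least $1-CM^{m+1}(r_m/r)^n$. In particular, exponentially large samples are separable if $r>r_m$.
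\item[(b)] If $r<r_m$, then there is $M_0=M_0(m,r)$ with the following property. For all large $n$, some $m$-locally bounded sample of size $M_0$, with $C=1$, is separable with probability at most $M_0/n$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) If $\x_i$ lies in the convex hull of the other points, then for every $\w$ one of them, $\y$, has $(\w,\y)\ge(\w,\x_i)$. Run \eqref{perc} with such points. By Proposition~\ref{P:ball}, $\x_i$ lies in one of at most $M^m$ balls of radius $r_m$, each determined by at most $m$ other points. Each of these events has probability at most $C(r_m/r)^n$. Sum over the balls and over $i$.

(b) Choose $\kappa<1$ with $\kappa r_m>r$. Let $\zeta_0,\beta_1,\dots,\beta_q$ be independent centred Gaussian variables with $\mathrm{Var}\,\zeta_0=\kappa^2r_m$ and $\mathrm{Var}\,\beta_i=\kappa^2(1-r_m)$. Put $\bar\beta=\frac1q\sum\beta_i$ and $\zeta_i=\zeta_0+\beta_i-\bar\beta$. All the $\zeta_i$ have variance at most $\kappa^2$, and $\bxi_0$ is the mean of $\bxi_1,\dots,\bxi_q$.

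As $q\to\infty$, the covariance matrix of any $m+1$ of the $\zeta_i$ tends to the non-singular matrix obtained by omitting $\bar\beta$. In this limit, the variance of $\zeta_0$ given $m$ other variables is
\begin{equation}\label{condvar}
\kappa^2\Big(\frac1{r_m}+\frac m{1-r_m}\Big)^{-1}=\kappa^2r_m^2>r^2.
\end{equation}
For $i\ge1$, the variance of $\zeta_i$ given $m$ others is at least $\kappa^2(1-r_m)>r^2$. Conditioning on fewer variables cannot decrease these variances. Fix $q$ so large that Proposition~\ref{P:gauss} applies to all $i\notin S$ with $|S|\le m$. Fix common values $\eta<1-\kappa^2$ and $r'>r$. Then each $G_A$ consists of tuples in $\B$ and has probability at least $1/2$ for large $n$.

Define $\x_0,\dots,\x_q$ as follows. Select a set $A$ by including each index independently with probability $1-1/n$. Draw $(\x_a)_{a\in A}$ from the distribution of $(\bxi_a)_{a\in A}$ conditioned on $G_A$. Draw the other points independently from $\sigma$. With probability at least $1-(q+1)/n$, all indices are selected, and then $\x_0$ is the mean of the other points. Every value of $A$ has probability at least $n^{-q-1}$.

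It remains to bound the conditional densities. For $|S|\le m+1$, let $f_S$ be the density of $(\x_a)_{a\in S}$ and $\gamma_S$ that of $(\bxi_a)_{a\in S}$. Normalise Lebesgue measure so that $\B$ has measure $1$. Fix $J$ with $|J|\le m$ and $i\notin J$. The sets $A$ that do not contain $i$ together contribute at most $f_J$ to $f_{J\cup\{i\}}$. Given a set $A\ni i$, put $S=A\cap J$. The density of the points indexed by $J\cup\{i\}$ is then at most
\[
2\gamma_{S\cup\{i\}}\mathbf 1_{G_{S\cup\{i\}}}\le2r'^{-n}\gamma_S\mathbf 1_{G_S}\le2r'^{-n}n^{q+1}f_J
\]
on tuples in $\B$. The last inequality holds because the event that the selected set equals $S$ contributes at least $n^{-q-1}\gamma_S\mathbf 1_{G_S}$ to $f_J$. Averaging over $A$, we obtain
\[
f_{J\cup\{i\}}\le(1+2n^{q+1}r'^{-n})f_J\le r^{-n}f_J
\]
for large $n$. This proves (b) with $M_0=q+1$.
\end{proof}

The same configuration limits the speed of learning. Let $\x$ be an error that must be separated from a fixed finite set $Y\subset\B$. A \emph{test} of a vector $\w$ succeeds if $(\w,\y)<(\w,\x)$ for all $\y\in Y$. Otherwise it returns a violating point $\y$, chosen by an adversary. A \emph{procedure} chooses each vector as a Borel function of $\x$ and of the points returned so far. It has no other access to $Y$ or to the distribution of $\x$.

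\begin{theorem}\label{T:tests}
\begin{itemize}
\item[(a)] If $\x$ satisfies \eqref{dens}, then the procedure \eqref{perc} succeeds within $m$ tests with probability at least $1-C|Y|^m(r_m/r)^n$.
\item[(b)] Let $r<r_m$ and let $n$ be large. For every procedure there are a set $Y$ of at most $m$ points, a distribution of $\x$ satisfying \eqref{dens} with $C=1$, and an adversary, such that the first $m$ tests all fail with probability at least $2^{-m-1}$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Proposition~\ref{P:ball} and a union bound over $Y^m$.

For (b), use the Gaussian vectors from the previous proof, with $q=m$ and with $\bar\beta$ omitted. By \eqref{condvar}, Proposition~\ref{P:gauss} applies to $i=0$ and $S=[m]$, with some $\eta<1-\kappa^2$ and $r'>r$. Put $\x=\bxi_0$ and $Y=(\bxi_1,\dots,\bxi_m)$. The adversary answers the $j$th test with $\bxi_j$ whenever this point is violating. The vector $\bxi_j-\bxi_0$ is symmetric and independent of $\bxi_0,\dots,\bxi_{j-1}$. Hence the event $F$ that all $m$ tests are answered in this way has probability at least $2^{-m}$.

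Let $G$ be the event $(\bxi_0,\dots,\bxi_m)\in G_{\{0,\dots,m\}}$. Since $\Prob(G)\to1$, for large $n$ there is a value of $Y$ with $\Prob(G\mid Y)\ge1/2$ and $\Prob(F\cap G\mid Y)\ge2^{-m-1}$. Fix this value, and give $\x$ its conditional distribution given $Y$ and $G$. All points lie in $\B$, and the density of $\x$ is at most $2/(r'^nV_n(\B))\le1/(r^nV_n(\B))$.
\end{proof}

For $m=1$, this shows that the restriction $r>1/2$ in \cite[Theorem 1]{G18} cannot be weakened to any $r<1/2$ by replacing Fisher's discriminant with another formula in $\x$.

\section{Summary}

\begin{itemize}
\item Every theorem on linear separability of i.i.d.\ samples yields one for $k$-wise independent samples. The sample size is raised to the power $1-1/k$, up to polynomial factors, and this power is optimal.
\item For bounded densities the optimal base is $b_k(r)$. It reaches the value for fully independent data as soon as $k\ge1+r^{-2}$.
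\item Pairwise independence gives exponential separability for every $r>0$. Bounds on densities conditional on $m$ points give it if $m>(1/r-1)^2$. If $m<(1/r-1)^2$, they do not guarantee separability even for samples of bounded size.
\item The same number $(1/r-1)^2$ is the threshold for the number of tests. It is attained by the perceptron started from Fisher's discriminant.
\end{itemize}

\section{Conclusion and outlook}

Assumptions about a few points at a time are enough to justify linear correctors for exponentially large data sets, and their cost in sample size can be computed.

Some questions remain open. The bounds in Corollary~\ref{C:kwise} and Theorem~\ref{T:sharp} differ by a polynomial in $n$ whose degree grows with $k$. The samples in Proposition~\ref{P:plant} are obtained by duality, and an explicit way to generate them would be useful for testing correctors. Finally, Theorem~\ref{T:local} locates the threshold for locally bounded samples, but it does not treat $r=r_m$ or determine the best base above it.

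\end{document}
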